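# A SHARP THRESHOLD FOR INFERENCE WITH TRIANGULAR POTENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*In the triangular potential model of Pacchiano and Williams, each pair among $n$ items is linked independently with probability $p_{ij}$, and the resulting graph is conditioned to be a clustering. Their main theorem is that the most probable clustering is NP-hard to find. We extend this hardness from the mode to almost all of the posterior, and we locate the point where the extension begins to hold. It is an explicit threshold $p_n^*=\frac12+(1+o(1))\frac{\log n}{2n}$. If the probabilities may exceed $p_n^*$ by $n^{\delta-2}$, for any fixed $\delta>0$, then approximate sampling and the approximation of marginals and of the normalising constant are NP-hard. If they are at most $p_n^*-n^{\delta-2}$ and are bounded away from zero, all three tasks take randomised polynomial time. We also prove that the coagulation fragmentation chain of Pacchiano and Williams mixes in polynomial time when the probabilities lie in any fixed interval $[p_0,\frac12]$ with $p_0>0$.*

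## KEYWORDS

*Clustering, Graphical Models, Mixing Times, Approximate Counting, Computational Thresholds*

## 1. INTRODUCTION

An investor who treats each group of similar assets as a single holding must infer the groups from noisy returns. Pacchiano and Williams [1] proposed a graphical model for this purpose. The data assign to each pair of assets a probability $p_{ij}$ of belonging together, and *triangular potentials* discard the assignments that violate transitivity. Their main theorem says that a polynomial time algorithm for the maximum a posteriori (MAP) clustering would imply P = NP. They also sample from the posterior with a chain that splits and merges clusters, which they expect to mix quickly.

The MAP problem is a form of weighted correlation clustering [2], whose hardness goes back at least to [3, 4]. Later work has strengthened it to hardness of approximation. Minimising disagreements within a factor below $24/23$ is NP-hard under randomised reductions [5]. The instances used in [1] are those of Cluster Deletion. Cao and Xu [6] show that this problem is NP-hard to approximate below $\sqrt2$, and below $2$ under the Unique Games Conjecture; see also [7, 8].

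These results concern optimisation, and they leave open when the posterior itself is accessible. Indeed the MAP problem is insensitive to the strength of the evidence. If all the odds $p_{ij}/(1-p_{ij})$ equal $y$ or $1/y$, it is the NP-hard problem of [3] for every $y>1$, although the posterior tends to the uniform distribution as $y\to1$.

For the posterior there are exact methods that take exponential time [9] and heuristics based on perturbed optimisation [10]. Barvinok and Samorodnitsky [11] approximate a related sum within a polynomial factor, when all clusters have one fixed size and comparable weights. The closest work is that of Gösgens, Lüchtrath, Magnanini, Noy and de Panafieu [12]. They prove limit laws when all the $p_{ij}$ are equal, and show that a single cluster takes over at $\frac12+\frac{\log n}{2n}+O(\frac{\log\log n}{n})$.

We show that, for unequal probabilities, this point separates tractable from intractable inference. Let $B_n$ be the number of clusterings of $n$ items, and define $p_n^*$ by

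$$\Big(\frac{p_n^*}{1-p_n^*}\Big)^{\binom n2}=B_n .\tag{1}$$

Fix any $0<p_0<\frac12$ and $0<\delta\le1$.

• For probabilities in $[p_0,\;p_n^*+n^{\delta-2}]$, we construct instances in which the answer to an NP-complete problem can be read from every MAP clustering, and also from all but an exponentially small part of the posterior. Marginals and the normalising constant are NP-hard to approximate (Theorem 3). This contains the theorem of [1].

• For probabilities in $[p_0,\;p_n^*-n^{\delta-2}]$, sampling and both approximation problems take randomised polynomial time (Theorem 2). The threshold in Theorem 3 is therefore optimal unless NP = RP.

The main work is a polynomial mixing bound for the chain of [1] (Theorem 1). We use induction on conditional variances, in the manner of Lu and Yau [13] and of spectral independence [14], together with a path comparison as in [15]. The step particular to this model is a cancellation that comes from each item lying in exactly one cluster. We use it first to prove concentration and then to remove the leading term in the induction. Our reduction attaches a large set of universal items to a graph, as do those of [1] and [6]; here the attraction of these items only just outweighs the entropy of the posterior.

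Section 2 defines the model. Section 3 describes the chain and bounds the sizes of clusters, and Section 4 studies the effect of conditioning on one cluster. The three theorems are proved in Section 5, and Section 6 records what remains open.

## 2. PROBLEM SPECIFICATION

Let $V$ be a set of $n$ items. A *clustering* $\sigma$ is a partition of $V$ into nonempty clusters. We write $\sigma-S$ for its restriction to $V\setminus S$. Logarithms are natural.

**Definition 1** *Posterior.*

Given $p_{ij}\in[0,1)$, put $x_{ij}=p_{ij}/(1-p_{ij})$ and

$$f(S)=\prod_{\{i,j\}\subseteq S}x_{ij},\qquad w(\sigma)=\prod_{S\in\sigma}f(S),\qquad Z=\sum_\sigma w(\sigma),\qquad \mu(\sigma)=\frac{w(\sigma)}Z .$$

Thus $\mu$ is the law of the random graph with edge probabilities $p_{ij}$, conditioned to be a disjoint union of cliques. It is the distribution $\hat P$ of [1]. Inputs to algorithms are rational.

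**Definition 2** *Marginals.*

The *marginal* of a pair $i,j$ is the probability $\mu(i\sim j)$ that they share a cluster. For a nonempty set $S$, let $1_S$ be the indicator that $S$ is a cluster, let $\pi_S=\mathbb E1_S$, and let $\mathbb E[\,\cdot\mid S]$ denote conditioning on this event. For every item $v$,

$$\sum_{S\ni v}1_S=\sum_{S\ni v}\pi_S=1.\tag{2}$$

**Definition 3** *Capped and tilted models.*

The model *capped* at an integer $\ell\ge1$ is obtained by setting $f(S)=0$ for $|S|>\ell$. A *tilted* model is obtained from a capped one by multiplying each $f(S)$ by $e^{tg(S)}$, where $0\le g\le1$ and $|t|\le2$.

We use the same notation in all these models, and consider only clusters and clusterings of positive weight. Given that $S$ is a cluster, $\sigma-S$ follows the same model on $V\setminus S$.

We need two standard facts about the Bell numbers [16]:

$$B_{n}\le nB_{n-1},\qquad \log B_n=n\log n-O(n\log\log n).$$

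The second gives $p_n^*=\frac12+\frac{\log n}{2n}+O(\frac{\log\log n}n)$. The letter $C$ denotes absolute constants, which may change from line to line.

## 3. COAGULATION FRAGMENTATION

### 3.1. The chain

A *split* of a cluster is an unordered partition of it into two nonempty parts. The following is the lazy version of the chain in [1, Section 5.2].

**Algorithm 1** *One step of the chain:*

1. With probability $\frac12$, do nothing.
2. With probability $\frac14$, choose a uniformly random cluster and propose a uniformly random split of it, if it has one.
3. With probability $\frac14$, propose merging a uniformly random pair of clusters, if there is one.
4. Accept the proposal with the Metropolis–Hastings probability for $\mu$.

In a capped model, a merge that exceeds the cap is rejected. For a function $F$ on clusterings, define

$$\mathcal E(F)=\sum_\sigma\mu(\sigma)\sum_{S\in\sigma}2^{-|S|}\sum_{\sigma'}\big(F(\sigma)-F(\sigma')\big)^2,\tag{3}$$

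where $\sigma'$ ranges over the clusterings obtained from $\sigma$ by splitting $S$.

**Observation 1** *Suppose that all $x_{ij}\le e^{1/\ell}$ and that $\sigma'$ is obtained from $\sigma$ by splitting a cluster of size $k\le\ell$. Then $\mu(\sigma)\le e^{k/4}\mu(\sigma')$. In a tilted model this holds with an extra factor $e^6$.*

Indeed the split separates at most $k^2/4\le k\ell/4$ pairs.

**Observation 2** *In an untilted model capped at $\ell$, with all $x_{ij}\le e^{1/\ell}$, the Dirichlet form of Algorithm 1 is at least $\mathcal E(F)/(4n^2)$.*

Indeed the stationary flow between $\sigma$ and $\sigma'$ is at least

$$\min\Big\{\frac{\mu(\sigma)2^{-k}}{4n},\ \frac{\mu(\sigma')}{4n^2}\Big\}\ge\frac{\mu(\sigma)2^{-k}}{4n^2}.$$

### 3.2. Cluster sizes

**Lemma 1** *Suppose that all $x_{ij}\le e^{1/\ell}$. In the original, capped or tilted model, for every $r\ge2$ and every $F$,*

$$\sum_{r\le|S|\le\ell}\mathbb E[F^21_S]\le8\,\mathcal E(F)+Cn^2e^{-2r/5}\,\mathbb EF^2 .$$

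*In particular $\sum_{r\le|S|\le\ell}\pi_S\le Cn^2e^{-2r/5}$.*

*Proof.* A cluster of size $k\ge2$ has at least $2^{k-2}$ splits. Average the inequality $F(\sigma)^2\le2(F(\sigma)-F(\sigma'))^2+2F(\sigma')^2$ over them, multiply by $\mu(\sigma)$, and sum over $\sigma$ and the cluster. The first terms contribute at most $8\mathcal E(F)$. For the second terms, Observation 1 gives $2^{-k}\mu(\sigma)\le Ce^{-2r/5}\mu(\sigma')$, since $\log2-\frac14>\frac25$. Each $\sigma'$ occurs at most $n^2$ times. The last assertion is the case $F=1$. ∎

**Lemma 2** *Let $n$ be large, and suppose that $0<x_{ij}\le e^\beta$ for all pairs, where $0\le\beta\le2.1\frac{\log n}n$. In the original model:*

1. *The probability that some cluster has size between $\frac n{4\log n}$ and $0.9n$ is at most $e^{-n/100}$.*
2. *If $\beta\binom n2=\log B_n-\Delta$ with $0\le\Delta\le n$, the probability that some cluster has size at least $0.9n$ is at most $\exp(-\Delta+(\log n)^C)$.*

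*Proof.* A cluster $S$ of size $k$ can be replaced by any of its $B_k$ partitions, and each replacement multiplies the weight by at least $e^{-\beta\binom k2}$. For fixed $S$, all the resulting clusterings are distinct. Hence $\pi_S\le e^{\beta\binom k2}/B_k$, and a cluster of size $k$ exists with probability at most

$$U_k=\binom nk\frac{e^{\beta\binom k2}}{B_k}.$$

In the first range, $\log\binom nk=O(k\log\log n)$ and $\beta k/2\le0.945\log n$. So $\log U_k\le-0.05k\log n\le-n/80$. Summing over $k$ proves the first claim.

For the second claim, $U_n=e^{-\Delta}$. Let $k=n-j$ with $1\le j\le n/10$. Then

$$\binom n2-\binom k2\ge j(n-1)\Big(1-\frac j{2n}\Big),\qquad \beta(n-1)\ge2\log n-O(\log\log n).$$

Also $\binom nj\le(en/j)^j$ and $B_n/B_k\le n^j$. Therefore

$$U_k\le e^{-\Delta}\big(\Lambda\, n^{j/n}/j\big)^j,\qquad \Lambda=(\log n)^C .$$

The function $\frac jn\log n-\frac12\log j$ is convex in $j$, and is at most $\log 2$ at $j=1$ and at $j=n/2$. Thus $n^{j/n}\le2\sqrt j$, and

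$$U_k\le e^{-\Delta}(4\Lambda^2/j)^{j/2}\le e^{-\Delta+2\Lambda^2}.$$

Summing over $k$ finishes the proof. ∎

## 4. ANALYSIS OF THE POSTERIOR

Throughout this section we fix $\alpha\in(0,1]$ and consider models capped at $\ell$, with

$$\ell\ge\sqrt n,\qquad \alpha\le x_{ij}\le e^{1/\ell}.\tag{4}$$

We take $n$ large in terms of $\alpha$. Every bound written $n^{o(1)}$ depends only on $n$ and $\alpha$.

Put $s=\lceil50\log n\rceil$, and call a set *small* if it has at most $s$ items. Lemma 1 gives, also in tilted models,

$$\sum_{|S|>s}\pi_S\le n^{-17},\qquad \sum_{|S|>s}\mathbb E[F^21_S]\le8\,\mathcal E(F)+n^{-17}\,\mathbb EF^2.\tag{5}$$

We have $s<\ell$ and $e^{s^2/\ell}\le2$, which gives the following.

**Observation 3** *In an untilted model, if $\sigma'$ is obtained from $\sigma$ by breaking a small cluster into any number of pieces, then $\mu(\sigma)\le2\mu(\sigma')$.*

### 4.1. Insertion weights

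In this subsection the model may be tilted.

**Definition 4** *Insertion weight.*

For an item $v$ and a clustering $\tau$ of a subset of $V$, let

$$R_v(\tau)=f(\{v\})+\sum_{A\in\tau-\{v\}}\frac{f(A\cup\{v\})}{f(A)} .$$

This is the total relative weight of the ways to place $v$. Each term lies in $[0,e^5]$, and $R_v\ge e^{-2}$. Adding or deleting one item affects at most one term, so it changes $R_v$ by at most $e^5$.

**Definition 5** *Likelihood ratio of a cluster.*

Let $P_S=\mathbb E[1_S\mid\sigma-S]$ and $L_S=P_S/\pi_S$. Then $\mathbb EL_S=1$, and every function $\Phi$ of $\sigma-S$ satisfies

$$\mathbb E[\Phi\mid S]=\mathbb E[L_S\Phi].\tag{6}$$

**Lemma 3** *For every $S$ and $\sigma$,*

$$\log P_S(\sigma)=\log f(S)-\sum_{v\in S}\log R_v(\sigma)+\theta_S(\sigma),\qquad|\theta_S(\sigma)|\le C|S|^2\sum_{v\in S}\frac1{R_v(\sigma)}.$$

*Proof.* The ratio $f(S)/P_S(\sigma)$ is the total weight of the extensions of $\sigma-S$ to $V$, divided by $w(\sigma-S)$. Generate these extensions by inserting the items of $S$ in a fixed order. When $v$ is inserted into the current clustering $\tau$, the factors by which the weight can be multiplied sum to $R_v(\tau)$.

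Whatever the earlier choices were, $|R_v(\tau)-R_v(\sigma)|\le C|S|$. Since $R_v(\tau)\ge e^{-2}$, this also gives $R_v(\sigma)\le C|S|R_v(\tau)$. Hence

$$|\log R_v(\tau)-\log R_v(\sigma)|\le\frac{C|S|}{\min\{R_v(\tau),R_v(\sigma)\}}\le\frac{C|S|^2}{R_v(\sigma)} .$$

Apply this bound to each insertion, starting from the last. ∎

**Lemma 4** $\ \sum_v\mathbb E[1/R_v]\le n^{o(1)}$.

*Proof.* Since $P_{\{v\}}=f(\{v\})/R_v$, the sum is at most $e^2\,\mathbb EX$, where $X$ is the number of singleton clusters. Fix $k$ and let $n\ge k^2$, so that $k\le\ell$. Merging $k$ singletons multiplies the weight by at least $\alpha^{k^2}e^{-2(k+1)}$. Therefore

$$\mathbb E\binom Xk\le \alpha^{-k^2}e^{2(k+1)}\sum_{|S|=k}\pi_S=O_{k,\alpha}(n).$$

As $X^k\le k^k\big(1+\binom Xk\big)$, we get $\mathbb EX=O_{k,\alpha}(n^{1/k})$. This holds for every fixed $k$. ∎

The next lemma says that the clusters carry little information about their surroundings, even in total.

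**Lemma 5** $\ J:=\sum_S\pi_S\,\mathbb E\big(\sqrt{L_S}-1\big)^2\le n^{o(1)}$.

*Proof.* Using $(\sqrt L-1)^2\le(L-1)\log L$, then (6), and then $\mathbb E(1_S-\pi_S)=0$, we obtain

$$J\le\sum_S\mathbb E\big[(1_S-\pi_S)\log L_S\big]=\sum_S\mathbb E\big[(1_S-\pi_S)\log P_S\big].$$

Substitute Lemma 3. The constants $\log f(S)$ contribute nothing. Nor do the terms $\log R_v$, because (2) gives, for every $\sigma$,

$$\sum_S(1_S-\pi_S)\sum_{v\in S}\log R_v=\sum_v\log R_v\sum_{S\ni v}(1_S-\pi_S)=0 .$$

So $J\le\sum_S\mathbb E[(1_S+\pi_S)|\theta_S|]$. By (2), the small sets contribute at most $Cs^2\sum_v\mathbb E[1/R_v]$, which is at most $n^{o(1)}$ by Lemma 4. The other sets have $|\theta_S|\le Cn^3$, so they contribute at most $Cn^{-14}$ by (5). ∎

### 4.2. Concentration

From now on $\mu$ is untilted. Tilts appear only in the next proof.

**Lemma 6** *There is $1\le\kappa\le n^{o(1)}$ such that every statistic $G(\sigma)=\sum_{A\in\sigma}g(A)$ with $0\le g\le1$ satisfies*

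$$\mu\Big(|G-\mathbb EG|>\kappa\sqrt{1+\mathbb EG}\Big)\le e^{-\log^3n}.$$

*Proof.* Work in the model tilted by $tg$, where $|t|\le2$, and let $m=m(t)$ be the mean of $G$. Then $m'=\operatorname{Var}G$ and $m''=\mathbb E(G-m)^3$. Choose $K\le n^{o(1)}$ that is at least $s^2$ and bounds $J$ in all tilted models. Put $\eta=100K$ and $M=m+\eta$. By (5),

$$Q:=\sum_Sg(S)\pi_S|S|^2\le s^2m+1\le KM .$$

Let $G_S=G(\sigma-S)$, so that $|G-G_S|\le|S|$, and let $H_S^2=\mathbb E(\sqrt{L_S}-1)^2$. Write $L_S-1=(\sqrt{L_S}-1)(\sqrt{L_S}+1)$. Then (6) and the Cauchy–Schwarz inequality give

$$\begin{aligned}
\mathbb E[G\mid S]-m&\le2|S|+\mathbb E[(L_S-1)(G_S-m)]\\
&\le2|S|+H_S\Big(2\,\mathbb E[(G_S-m)^2\mid S]+2\,\mathbb E(G_S-m)^2\Big)^{1/2}\\
&\le2|S|+2H_S\Big(\mathbb E[(G-m)^2\mid S]+m'+2|S|^2\Big)^{1/2}.
\end{aligned}$$

Multiply by $g(S)\pi_S$ and sum over $S$. The left side becomes $m'$. Moreover

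$$\sum_Sg(S)\pi_S\,\mathbb E[(G-m)^2\mid S]=\mathbb E[G(G-m)^2]=mm'+m''.$$

A second use of Cauchy–Schwarz gives $m'\le2Q+2\sqrt J\,(2mm'+m''+2Q)^{1/2}$. Hence

$$M'\le2KM+2\sqrt K\,\big(2MM'+M''+2KM\big)^{1/2}.\tag{7}$$

Put $u=M'/M$. At any point where $u\ge\eta$, we have $2KM\le M'/2\le MM'$. There (7) implies $M''\ge M'^2/(16K)-3MM'$. Since $u$ and $M$ are both at least $100K$,

$$u'=\frac{M''}M-u^2\ge\frac{Mu^2}{16K}-3Mu-u^2\ge\frac{Mu^2}{32K}-u^2\ge u^2 .$$

Suppose that $u(t_0)\ge\eta$ for some $t_0\in[-1,1]$. Then $u\ge\eta$ and $(1/u)'\le-1$ throughout $[t_0,2]$. This is impossible, since $1/u$ is positive and starts below $1$. So $M'\le\eta M$ on $[-1,1]$.

It follows that $m'(t)\le e\eta M(0)$ for $|t|\le1/\eta$. Now return to the untilted model, where $m'(t)$ is the second derivative of $\log\mathbb Ee^{tG}$. Take $t=\pm(\eta M(0))^{-1/2}$, which satisfies $|t|\le1/\eta$. Then $\log\mathbb Ee^{t(G-\mathbb EG)}\le e/2$, and Markov's inequality gives

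$$\mu\Big(|G-\mathbb EG|>y\sqrt{\eta M(0)}\Big)\le8e^{-y}.$$

Since $\eta M(0)\le\eta^2(1+\mathbb EG)$, we may take $y=3+\log^3n$ and $\kappa=y\eta$. ∎

Write $r_v=\mathbb ER_v$. In the untilted model $1\le R_v\le en$. Moreover $R_v=1+eG$ for a statistic $G$ as in Lemma 6: take $g(\{v\})=0$, and $g(A)=f(A\cup\{v\})/(ef(A\setminus\{v\}))$ otherwise. After multiplying $\kappa$ by $e$, we obtain

$$\mu\big(|R_v-r_v|>\kappa\sqrt{r_v}\ \text{ for some }v\big)\le ne^{-\log^3n}.\tag{8}$$

**Lemma 7** *Let $k=\lceil1/\alpha\rceil$ and $c=1/(2k)$. Then $r_v\ge n^c$ for every $v$, and $\sum_vr_v^{-2}\le n^{-c+o(1)}$.*

*Proof.* Let $Y(\sigma)$ be the sum of $k^{-|A|}$ over the small clusters $A\in\sigma$. A small cluster $A$ that does not contain $v$ contributes at least $\alpha^{|A|}\ge k^{-|A|}$ to $R_v$. The cluster of $v$ contributes at most $1=f(\{v\})$ to $Y$. Thus $R_v\ge Y$.

Take a clustering $\sigma$, a small cluster $S\in\sigma$, and one of the $k^{|S|}$ maps $S\to\{1,\dots,k\}$. Replace $S$ by the nonempty fibres of the map, obtaining $\sigma'$. The three choices are determined by $\sigma'$ and the list of the $k$ fibres, each of which is empty or a small cluster of $\sigma'$. Averaging Observation 3 over the maps gives

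$$\sum_{S\text{ small}}\pi_S\le2\,\mathbb E(1+Y)^k .$$

The left side is at least $n/(2s)$, by (2) and (5). Since $Y\le n$, Lemma 6 gives $\mathbb E(1+Y)^k\le(2\kappa(1+\mathbb EY))^k+1$. Therefore $r_v\ge\mathbb EY\ge n^{1/k-o(1)}\ge n^c$.

Finally, $\sum_v1/r_v\le n^{o(1)}$ by Jensen's inequality and Lemma 4. This gives the second claim. ∎

### 4.3. Conditioning on one cluster

Put

$$\xi_v=\frac{R_v}{r_v}-1,\qquad\varepsilon_S=\sum_{v\in S}\frac1{r_v}.$$

Then $\mathbb E\xi_v=0$ and $|\xi_v|\le en$. For small $S$ we have $1/(en)\le\varepsilon_S\le sn^{-c}$.

Call $\sigma$ *typical* if $|R_v(\sigma)-r_v|\le3\kappa\sqrt{r_v}$ for all $v\in V$. For small $S$, let $\Omega_S$ be the event that all clusters of $\sigma-S$ are small and that

$$|R_v(\sigma-S)-r_v|\le2\kappa\sqrt{r_v}\quad\text{for all }v\in V.\tag{9}$$

This event depends only on $\sigma-S$. Deleting $S$ changes $R_v$ by at most $Cs\le\kappa\sqrt{r_v}$, so every clustering in $\Omega_S$ is typical.

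**Lemma 8** *Let $S$ be small. Then $\mu(\Omega_S^c)$ and $\mu(\Omega_S^c\mid S)$ are at most $n^{-16}$. At every typical clustering,*

$$\Big|L_S-1+\sum_{v\in S}\xi_v\Big|\le n^{o(1)}\varepsilon_S,\qquad\text{and in particular}\qquad\tfrac12\le L_S\le2 .$$

*Proof.* Under either measure, $\sigma-S$ has a cluster that is not small with probability at most $n^{-17}$. For the conditional measure, apply Lemma 1 to the model on $V\setminus S$.

By (8), condition (9) fails with $\mu$-probability at most $ne^{-\log^3n}$. The insertion procedure in Lemma 3 shows that $1\le f(S)/P_S\le(en)^s$ everywhere, so $L_S\le(en)^s$. By (6), condition (9) fails with conditional probability at most $(en)^sne^{-\log^3n}\le n^{-17}$. This proves the first claim.

At a typical clustering we have $\sum_{v\in S}\xi_v^2\le9\kappa^2\varepsilon_S$ and $|\theta_S|\le Cs^2\varepsilon_S$. Lemma 3 and Taylor expansion therefore give

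$$L_S=c_S\Big(1-\sum_{v\in S}\xi_v+O(n^{o(1)}\varepsilon_S)\Big),$$

where $c_S$ does not depend on the clustering. Multiply by the indicator of $\Omega_S$ and take expectations. The left side becomes $\mu(\Omega_S\mid S)=1-O(n^{-16})$. Also $|\mathbb E[\xi_v1_{\Omega_S}]|\le en^{-15}$. Since $\varepsilon_S\ge1/(en)$, it follows that $c_S=1+O(n^{o(1)}\varepsilon_S)$. ∎

So $L_S-1$ is nearly a sum over the items of $S$. We now use (2) again to remove that sum.

**Lemma 9** *Let $\mathbb EF=0$ and $y_S=\mathbb E[F\mid S]$. Then*

$$\sum_S|S|\,\pi_S\,y_S^2\le\mathbb EF^2+n^C\mathcal E(F).$$

*Proof.* Let $F_S=\mathbb E[F\mid\sigma-S]$. We first show that

$$\sum_{S\text{ small}}\pi_S\,\mathbb E\big[(F-F_S)^21_{\Omega_S}\mid S\big]\le n^C\mathcal E(F).\tag{10}$$

Let $\sigma^S$ consist of $\sigma-S$ and the additional cluster $S$, with $\sigma^\varnothing=\sigma$. By Jensen's inequality, the term of (10) belonging to $S$ is at most

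$$\sum_{\sigma\in\Omega_S}\mu(\sigma)P_S(\sigma)\big(F(\sigma^S)-F(\sigma)\big)^2\le2\sum_{\sigma\in\Omega_S}\pi_S\,\mu(\sigma)\big(F(\sigma^S)-F(\sigma)\big)^2 .$$

List $S$ as $v_1,\dots,v_k$, and let $S_i=\{v_1,\dots,v_i\}$. The clusterings $\sigma^{S_{i-1}}$ and $\sigma^{S_i}$ become equal when $v_i$ is made a singleton in each. For $\sigma\in\Omega_S$, all their clusters have size at most $2s$. Define

$$D(\omega)=\sum_v\big(F(\omega)-F(\omega^{\{v\}})\big)^2,$$

where the sum is over the items whose cluster in $\omega$ has size at most $2s$. Then

$$\big(F(\sigma^S)-F(\sigma)\big)^2\le2s\sum_{i=0}^kD(\sigma^{S_i}),\qquad\mathbb ED\le2\cdot4^s\,\mathcal E(F).$$

Give each pair $(S,\sigma)$, with $S$ small and $\sigma\in\Omega_S$, the mass $\pi_S\mu(\sigma)$. We bound the total mass with which a given $\omega$ occurs as some $\sigma^{S_i}$. The occurrences with $i=0$ have mass at most $n\mu(\omega)$.

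For the others, fix the cluster $T=S_i$ of $\omega$. If there is such an occurrence, then $P_T(\omega)=P_T(\sigma)\ge\pi_T/2$ by Lemma 8, because $\sigma$ is typical. So the clusterings $\sigma$ with $\sigma^T=\omega$ have total probability

$$\frac{\mu(\omega)}{P_T(\omega)}\le\frac{2\mu(\omega)}{\pi_T}.$$

Splitting $S$ into $T$ and $S\setminus T$, and using Observation 3, gives

$$\sum_{S\supseteq T,\ S\text{ small}}\pi_S\le\pi_T+2\sum_{A\ne T}\mathbb E[1_T1_A]\le2n\pi_T .$$

There are at most $n$ choices of $T$. The total mass at $\omega$ is therefore at most $5n^2\mu(\omega)$. So the left side of (10) is at most $Csn^24^s\mathcal E(F)$, which proves (10).

Now put $\phi(S)=-\sum_{v\in S}\mathbb E[F\xi_v]$. By (6), $\mathbb E[F_S1_{\Omega_S}\mid S]=\mathbb E[FL_S1_{\Omega_S}]$. Hence, for small $S$,

$$y_S-\phi(S)=\mathbb E[F1_{\Omega_S^c}\mid S]+\mathbb E[(F-F_S)1_{\Omega_S}\mid S]+\mathbb E\Big[F\Big(L_S1_{\Omega_S}-1+\sum_{v\in S}\xi_v\Big)\Big].$$

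We square each of the three terms, apply Cauchy–Schwarz, and sum over small $S$ with weights $\pi_S$.

1. The first gives at most $n^{-16}\sum_S\mathbb E[F^21_S]\le n^{-15}\,\mathbb EF^2$.
2. The second gives at most $n^C\mathcal E(F)$, by (10).
3. In the third, the factor multiplying $F$ has mean square at most $n^{o(1)}\varepsilon_S^2+n^{-16}(1+esn)^2\le n^{o(1)}\varepsilon_S^2$, by Lemma 8. By (2), $\sum_{S\text{ small}}\pi_S\varepsilon_S^2\le s\sum_vr_v^{-2}$. So Lemma 7 bounds the total by $n^{-c+o(1)}\,\mathbb EF^2$.

For the other sets, (5) and the bound $\phi(S)^2\le e^2n^4\,\mathbb EF^2$ give

$$\sum_{|S|>s}\pi_Sy_S^2\le8\,\mathcal E(F)+n^{-17}\,\mathbb EF^2,\qquad\sum_{|S|>s}\pi_S\phi(S)^2\le n^{-12}\,\mathbb EF^2.\tag{11}$$

By (2), $\sum_{S\ni v}\pi_Sy_S=\mathbb EF=0$ for every $v$. Since $\phi$ is additive over items, $\sum_S\pi_Sy_S\phi(S)=0$. Consequently

$$\sum_S\pi_Sy_S^2\le\sum_S\pi_S\big(y_S-\phi(S)\big)^2\le n^{-c+o(1)}\,\mathbb EF^2+n^C\mathcal E(F).$$

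Multiply this by $s$ and add $n$ times the first inequality of (11). For large $n$, the resulting coefficient of $\mathbb EF^2$ is less than $1$. ∎

## 5. RESULTS AND LIMITATIONS

### 5.1. Mixing time

**Theorem 1** *There is an absolute constant $C$, and for every $\alpha\in(0,1]$ a constant $C_\alpha$, with the following property. In every capped model satisfying (4), Algorithm 1 is within total variation distance $\varepsilon$ of $\mu$ after $C_\alpha n^C\log(2/\varepsilon)$ steps, from any starting state.*

Taking $\ell=n$ removes the cap. Thus the chain of [1] mixes in polynomial time whenever $p_0\le p_{ij}\le\frac12$ for a fixed $p_0>0$.

*Proof.* Let $D_n$ be the least constant such that $\operatorname{Var}F\le D_n\mathcal E(F)$ in all capped models that satisfy (4) and have at most $n$ items. For bounded $n$, it is bounded in terms of $\alpha$. This is because all clusterings then have probability bounded below, and at most $n$ splits lead from any clustering to the one consisting of singletons.

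Let $n$ be large and $\mathbb EF=0$. Decompose the variance according to the cluster containing $v$, and sum over $v$:

$$n\operatorname{Var}F=\sum_S|S|\,\pi_S\operatorname{Var}(F\mid S)+\sum_S|S|\,\pi_S\,y_S^2 .$$

The model on $V\setminus S$ again satisfies (4). So $\pi_S\operatorname{Var}(F\mid S)$ is at most $D_{n-1}$ times the part of (3) in which $S$ is a cluster of $\sigma$ and some other cluster is split. When these parts are summed with weights $|S|$, each term of (3) receives total weight at most $n-2$. Lemma 9 now gives

$$(n-1)\operatorname{Var}F\le\big((n-2)D_{n-1}+n^C\big)\mathcal E(F).$$

Hence $D_n\le D_{n-1}+n^C$, and so $D_n=O_\alpha(n^{C+1})$. By Observation 2, the spectral gap of the chain is at least $1/(4n^2D_n)$.

A lazy reversible chain with gap $\lambda$ is within distance $\varepsilon$ of stationarity after $\lceil\lambda^{-1}\log(1/(\varepsilon\min\mu))\rceil$ steps [17, Chapter 12]. Here $\log(1/\min\mu)=O_\alpha(n^2)$. ∎

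### 5.2. Inference below the threshold

**Theorem 2** *Fix $0<p_0<\frac12$ and $0<\delta\le1$. There is $c>0$ such that the following hold for all inputs with*

$$p_0\le p_{ij}\le p_n^*-n^{\delta-2}$$

*and all $\varepsilon\in[e^{-cn^\delta},1)$.*

1. *A clustering whose law is within total variation distance $\varepsilon$ of the posterior can be drawn in polynomial time.*
2. *With success probability at least $\frac34$, one can compute $Z$ within a factor $1\pm\varepsilon$ and every marginal within $\pm\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

*For $\delta=1$ the second statement holds for every $\varepsilon\in(0,1)$, so $Z$ has a fully polynomial randomised approximation scheme.*

*Proof.* Bounded $n$ is handled by enumeration. Define $\beta$ by $\beta\binom n2=\log B_n-n^\delta$. The function $\log\frac p{1-p}$ has derivative at least $4$, so (1) gives $x_{ij}\le e^\beta$. For large $n$ we have $0\le\beta\le2\frac{\log n}n$.

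Let $\ell=\lfloor n/(3\log n)\rfloor$. By Lemma 2, some cluster exceeds size $\ell$ with probability $e^{-\Omega(n^\delta)}$. This is at most $\varepsilon/4$ if $c$ is small enough. Capping therefore changes $\mu$ by at most $\varepsilon/4$ in total variation, and changes $Z$ by at most that fraction. The capped model satisfies (4) with $\alpha=p_0/(1-p_0)$. Theorem 1 supplies the sampler, and averaging independent samples gives the marginals.

For $Z$ we use the usual telescoping product [18]. Let $Z_i$ be the normalising constant of the capped model on the first $i$ items, with $Z_0=1$. The ratio $Z_{i-1}/Z_i$ is the probability that item $i$ is a singleton in that model. It equals $\mathbb E[1/R_i]\ge1/(en)$. Each of these models satisfies (4). So polynomially many samples estimate all $n$ ratios within factors $1\pm\varepsilon/(10n)$, and their product gives $1/Z_n$ to the required accuracy.

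Finally, if $\delta=1$ and $\varepsilon<e^{-cn}$, compute everything exactly from the recursion

$$Z(U)=\sum_{v\in S\subseteq U}f(S)\,Z(U\setminus S),$$

where $Z(U)$ is the normalising constant on $U$ and $v\in U$ is fixed. This takes $3^nn^{O(1)}$ arithmetic operations, which is polynomial in $1/\varepsilon$. ∎

### 5.3. Theoretical limitations

**Theorem 3** *Fix a rational $0\le p_0<\frac12$ and $0<\delta\le1$. Consider inputs whose probabilities take only two values, $p_0$ and some $q\le p_n^*+n^{\delta-2}$. There is $\gamma>0$ such that:*

1. *There are a polynomial time map from Boolean formulas to such inputs and a polynomial time decoder that, given a clustering, answers whether the formula is satisfiable. The answer is correct for every MAP clustering, and for a set of clusterings of posterior probability at least $1-e^{-n^\gamma}$.*
2. *It is NP-hard to approximate $Z$ within a factor $e^{n^\gamma}$.*
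3. *It is NP-hard to approximate a given marginal within $\pm\frac13$.*

*In particular, finding a MAP clustering of such an input is NP-hard. Sampling within total variation distance $\frac14$ in polynomial time would imply NP = RP.*

*Proof.* By decreasing $\delta$, we may assume that it is rational. Håstad's theorem [19] gives a polynomial time reduction from satisfiability to formulas with $M$ clauses of three literals each. Satisfiable formulas remain satisfiable, while for the others no assignment satisfies more than $0.9M$ clauses. By repeating clauses, we take $M$ to be a large multiple of $100$.

**Algorithm 2** *Input: such a formula.*

1. Form the usual graph $H_0$ [20], with a vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. The independence number of $H_0$ is the largest number of simultaneously satisfiable clauses.
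2. Form $H$ by adding an independent set $I$ of $0.95M$ vertices, each joined to all of $H_0$. Let $h=3.95M$ be the number of vertices of $H$.
3. Put $b=h^4$, $N=hb$ and $n=N^K$, where $K=\max\{10^4,\lceil4/\delta\rceil\}$. Create a group of $b$ *gadget items* for each vertex of $H$, together with $n-N$ *core items*.
4. Compute a rational $q$ with $p_n^*+\frac12n^{\delta-2}\le q\le p_n^*+n^{\delta-2}$.
5. Set $p_{ij}=p_0$ if $i$ and $j$ lie in the groups of adjacent vertices, and $p_{ij}=q$ otherwise.

The independence number $a$ of $H$ is $M$ if the formula is satisfiable, and $0.95M$ otherwise. We take $\gamma=1/K$, so that $n^\gamma=N$. Note that $N\log n=O(h^5\log h)$.

Put $\alpha=\frac{p_0}{1-p_0}<1$, $\beta=\log\frac q{1-q}$ and $W=e^{\beta\binom n2}$. Then

$$\beta n=(2+o(1))\log n,\qquad W\ge B_ne^{n^\delta/2}.$$

Let $\bar w(\sigma)$ be the weight of $\sigma$ when all probabilities are replaced by $q$. A *conflict* is a pair of probability $p_0$ inside a cluster. We have $w\le\bar w$, and a clustering with at least $k\ge1$ conflicts has $w\le\alpha^k\bar w$.

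Let $d_0=(h-a)b$. Form $\sigma_0$ by putting the core and the groups of a maximum independent set in one cluster, and leaving the other $d_0$ items as singletons. Then

$$w(\sigma_0)\ge We^{-\beta nd_0}\ge Wn^{-2d_0-o(N)}.\tag{12}$$

*One cluster contains almost every item.* Let $\Gamma$ be a largest cluster of $\sigma$, and let $j=n-|\Gamma|$. We bound the total $\bar w$-weight in three ranges.

1. Suppose that $j\le n/10$. There are at most $\binom nj j!\le n^j$ clusterings with a given $j$. Each has $\bar w\le We^{-\beta j(n-j)}\le Wn^{-1.7j}$. Their total is at most $2W$, and those with $j>10N$ contribute at most $2Wn^{-7N}$.
2. The clusterings with $|\Gamma|\le N^2$ contribute at most $B_ne^{\beta nN^2/2}\le We^{-N^2}$, because $n^\delta\ge N^4$.
3. The remaining clusterings carry a fraction $e^{-\Omega(N^2)}$ of the total $\bar w$-weight. This follows from Lemma 1 with $\ell=\lfloor n/(3\log n)\rfloor$ and the first part of Lemma 2, both applied to $\bar w$.

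So the total $\bar w$-weight is at most $4W$, and the clusterings with $j>10N$ have total weight at most $Wn^{-6N}$. The clusterings with at least $h^6$ conflicts have total $w$-weight at most $4W\alpha^{h^6}\le Wn^{-6N}$.

*That cluster contains many gadget items.* Let $0\le d\le N$. Consider the clusterings with $j\le10N$ in which at least $d$ gadget items, and exactly $i$ core items, lie outside $\Gamma$. There are at most $n^i\,2^N(10N)^{10N}$ of them. Each has weight at most $We^{-\beta(i+d)(n-10N)}$. Summing over $i$ bounds their total weight by

$$N^{11N}\,Wn^{-2d+o(N)}\le Wn^{-2d+0.005Mb},\tag{13}$$

where we used $N\le4Mb$ and $K\ge10^4$.

Call $\sigma$ *regular* if $j\le10N$, there are fewer than $h^6$ conflicts, and $\Gamma$ contains at least $(a-0.01M)b$ gadget items. Apply (13) with $d=d_0+0.01Mb$, and compare with (12). The clusterings that are not regular have total weight at most

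$$2Wn^{-6N}+Wn^{-2d_0-0.015Mb}\le e^{-N}w(\sigma_0).$$

Hence every MAP clustering is regular, and the regular clusterings have posterior probability at least $1-e^{-N}$.

*The decoder.* Let $\sigma$ be regular. Call a vertex of $H$ *heavy* if at least $h^3$ items of its group lie in $\Gamma$. Two adjacent heavy vertices would give $h^6$ conflicts, so the heavy vertices form an independent set. In particular they lie entirely in $H_0$ or entirely in $I$.

The other groups contribute fewer than $h^4=b$ items to $\Gamma$ in total. So there are at least $a-0.01M-1$ heavy vertices. If the formula is satisfiable, this number exceeds $|I|$, and they lie in $H_0$. Otherwise it exceeds $0.9M$, and they lie in $I$. The decoder checks which case occurs. This proves the first statement. A sampler with error $\frac14$ would then place satisfiability in BPP, which implies NP = RP.

*The normalising constant.* In a regular clustering, $\Gamma$ contains at most $(a+1)b$ gadget items. Using (13) with $d=d_0-b$, together with (12), we get

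$$Wn^{-2d_0-0.01Mb}\le Z\le Wn^{-2d_0+0.01Mb}.$$

The two possible values of $d_0$ differ by $0.05Mb$. The two resulting intervals are computable, and are separated by a factor $n^{0.08Mb}>e^{2N}$. This proves the second statement.

*The marginals.* Let $v$ be a core item, and let $u$ be one of the $0.95Mb$ items in the groups of $I$. Weights and regularity are invariant under permutations of the core items, and under permutations of the items in the groups of $I$.

In a regular clustering, $\Gamma$ contains all but at most $10N$ core items. It contains fewer than $b$ items from the groups of $I$ if the formula is satisfiable, and at least $(0.94M-1)b$ of them otherwise. By symmetry, $\mu(u\sim v)\le0.1$ in the first case and $\mu(u\sim v)\ge0.9$ in the second. This proves the third statement. ∎

## 6. CONCLUSIONS

The hardness theorem of [1] extends from the MAP clustering to almost the whole posterior once the pair probabilities may pass $p_n^*$. At that point the weight of a single cluster containing every item equals the number of all clusterings. Below it, for probabilities bounded away from zero, the coagulation fragmentation chain with a cap on cluster sizes performs inference in polynomial time, even though the MAP problem remains NP-hard. The two results leave a window of width $n^{-2+o(1)}$.

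The exponent in our mixing bound is large, and the theorem should not be read as a practical estimate of running time. The lower bound $p_{ij}\ge p_0>0$ is used in an essential way in Lemmas 4 and 7, and we do not know whether Theorem 2 holds without it. If it does, it would give an approximation scheme for the number of partitions of an arbitrary graph into cliques.
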